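# Sharp lower tail of von Neumann entanglement entropy for polynomially related dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulants of von Neumann entropy over the Hilbert-Schmidt ensemble have been computed to increasing order, largely to approximate the tails of its distribution. We determine the lower tail itself. The subsystem dimensions satisfy $m\le n\le m^p$, with $p$ fixed and arbitrary. As $m\to\infty$, we obtain an explicit formula for the distribution function whose relative error tends to zero uniformly, from the typical value down to zero entropy. The formula has two terms. The first resums the cumulants. The second describes states in which exactly one eigenvalue has left the rest of the spectrum. We locate the transition between them to leading order and show that it is governed by $m^2/n$. It lies of the order of $m/\ln(m^2/n)$ standard deviations below the mean if $n\ll m^2$, and about $2.30\,(mn)^{1/3}$ standard deviations below it if $n\gg m^2$.

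## 1. Introduction and the main result

Random pure states are the usual benchmark for entanglement in large quantum systems. They are almost maximally entangled with high probability, and many of their applications depend on how rare the exceptions are.

For the bipartite model of Page [1], this question has been approached in three ways. The first is through exact cumulants. The mean, variance and skewness of von Neumann entropy were obtained in [1–5]. Huang, Wei and Collaku [6] computed the kurtosis and used it to refine a Gram-Charlier approximation of the tails, and a recursion for cumulants of every order was found in [7]. The second is concentration of measure, which gives upper bounds [8]. The third is the Coulomb gas method. For equal dimensions, Nadal, Majumdar and Vergassola [9] and Facchi et al. [10] used it to predict the leading order of the logarithm of the probability. They also predicted that small entropies are produced by one detached eigenvalue. Their calculations are not rigorous. Here we prove an asymptotic formula for the probability itself, for equal and unequal dimensions, and find how far into the tail the cumulants remain informative.

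The model is as follows. A pure state is drawn uniformly from $\mathbb C^m\otimes\mathbb C^n$, where $m\le n$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of the smaller reduced density matrix follow the Hilbert-Schmidt ensemble [1]

$$
\frac{\Gamma(mn)}{\prod_{i=1}^m\Gamma(n-i+1)\Gamma(i)}\ \delta\Big(1-\sum_i\lambda_i\Big)\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{n-m}. \tag{1}
$$

The von Neumann entropy and its deficit are $S=-\sum_i\lambda_i\ln\lambda_i$ and $D=\ln m-S$. We work throughout in the regime

$$
m\to\infty,\qquad m\le n\le m^p,\qquad p\ge1\ \text{fixed}. \tag{2}
$$

It contains the regime $m/n\to c\in(0,1]$ of [5, 6], and every subsystem that holds a fixed fraction of a system of qubits. Put

$$
N=mn,\qquad c=\frac mn,\qquad \nu=\frac{m^2}{n},\qquad v=\frac{c(2-c)}4,\qquad L=\ln m .
$$

To leading order, $D$ has mean $c/2$ and variance $v/N$.

For $y\ge1$, let $P=1+\frac c2(y-1)(2-y)$ and $Q=1+c(y-1)$, and define

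$$
s(y)=\frac{y-1}{y}P,\qquad d(y)=\ln\frac QP+\frac{cy(2-y)}{2P}, \tag{3}
$$

$$
I(y)=\ln P-\frac c2\ln y-\frac{\ln Q}{2c}+\frac{y-1}2+\frac{c(y-1)^2}4 . \tag{4}
$$

For $c=1$, these continue to negative temperature the formulas of [9, 10] for entropies just above the mean. We also fix three cutoffs,

$$
R_-=1+L^2c^{1/3},\qquad R_0=1+m^{-1/20}\big(\nu^{1/3}+\nu^{3/4}\big),\qquad y_0=1+\frac{0.9}{\ln R_0}. \tag{5}
$$

For large $m$, the function $d(y)$ increases on $[1,y_0]$ from $c/2$ to $d_0=d(y_0)$. With $\Phi$ the standard Gaussian distribution function and $\zeta=(y-1)\sqrt{Nv}$, set

$$
G(d)=\begin{cases}\Phi\big((c/2-d)\sqrt{N/v}\big), & d<c/2,\\ y^{-1/2}\,e^{-NI(y)+\zeta^2/2}\,\Phi(-\zeta), & d=d(y),\ 1\le y\le y_0,\\ 0,& d>d_0.\end{cases} \tag{6}
$$

A bar denotes the same quantity for the dimensions $(m-1,n-1)$, with the cutoffs (5) unchanged. For $x\ge1$, write $T=m-1+x$ and

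$$
h(x)=\frac{Td+T\ln(T/m)-x\ln x}{m-1},
$$

and define

$$
H(d)=\frac{\Gamma(N)(m-1)^{\bar N}}{\Gamma(\bar N)\Gamma(m)\Gamma(n)}\int_{R_0}^\infty\frac{x^{n-m}(x-1)^{2m-2}}{T^{N}}\exp\Big(-\frac{2m\max\{h(x),\bar c/2\}}{(x-1)^2}\Big)\bar G(h(x))\,\mathrm dx. \tag{7}
$$

The following proposition is the main result.

**Proposition 1.** *In the regime (2), uniformly in $n$ and in $c/2\le d<\ln m$,*

$$
\mathbb P(S\le\ln m-d)=(1+o(1))\big(G(d)+H(d)\big). \tag{8}
$$

*Conditionally on this event, the spectrum has one of two forms.*

*(i) With probability $G/(G+H)+o(1)$, every $m\lambda_i$ is $1+O(\sqrt{d_0})$.*

*(ii) With probability $H/(G+H)+o(1)$, the eigenvalue $\lambda_1$ exceeds $R_0$ times the mean of $\lambda_2,\dots,\lambda_m$, while $\lambda_2$ is at most $R_-$ times that mean.*

The ratio $(R_0-1)/\sqrt{d_0}$ grows at least like a power of $m$, so the largest eigenvalue jumps when the second term takes over. To locate this point, let

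$$
\varphi(x)=x\ln x-x+1,\qquad \eta(x)=x-1-\ln x,\qquad \omega=\varphi-\eta,
$$

$$
y_*(\nu)=\min_{x>1}\frac{2\varphi(x)}{\nu\,\big(1-e^{-2\omega(x)/\nu}\big)}. \tag{9}
$$

**Corollary 1.** *Fix $0<\epsilon<1$. In the regime (2), the following hold uniformly for $c/2\le d<\ln m$.*

*(i) If $d-c/2\le(1-\epsilon)\,v\,(y_*-1)$, then $\mathbb P(D\ge d)\sim G(d)$.*

*(ii) If $d-c/2\ge(1+\epsilon)\,v\,(y_*-1)$, then $\mathbb P(D\ge d)\sim H(d)$, and $G(d)\le e^{-m}H(d)$ for large $m$.*

*(iii) If $c/2+\epsilon\le d\le(1-\epsilon)L$, then $\ln\mathbb P(D\ge d)\sim N\ln\big(1-(d-c/2)/L\big)$.*

For $m=n$, part (iii) proves the prediction of [9, 10]. Measured in standard deviations, the transition lies at

$$
\sqrt{Nv}\,(y_*-1)\sim\begin{cases}\dfrac{\sqrt{2-c}}{2}\,\dfrac{m}{\ln(m^2/n)}, & m^2/n\to\infty,\\[2mm] 2.30\ldots\times(mn)^{1/3}, & m^2/n\to0.\end{cases} \tag{10}
$$

For qubits, the change between these laws occurs when the subsystem holds one third of the system.

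The next result relates (8) to the skewness $\gamma_1$ and excess kurtosis $\gamma_2$ of $S$ computed in [5, 6].

**Corollary 2.** *Let $X$ be the standardized entropy. In the regime (2), for $0\le z=o(m^{3/5})$,*

$$
\mathbb P(X\le-z)\sim\Phi(-z)\exp\Big(-\frac{\gamma_1}{6}z^3+\frac{\gamma_2-3\gamma_1^2}{24}z^4\Big).
$$

Since $\gamma_1$ has order $1/m$, the Gram-Charlier approximation of [6] loses relative accuracy when $z$ has order $m^{1/3}$. The resummation $G$ stays accurate up to (10), and then fails by an exponentially large factor.

A splitting into a collective term and a term with one large variable is classical for sums of independent variables [11]. Our proof also uses exponential tilting [12], loop equations [13], and a variance bound for resolvents in the spirit of Breuer and Duits [14].

The paper proceeds as follows. Section 2.1 estimates a tilted Wishart-Laguerre ensemble, uniformly up to the hard edge, where $x\ln x$ is singular. Section 2.2 derives the term $G$. Section 2.3 shows that a second eigenvalue does not detach. Proposition 1 is proved in section 2.4 and the corollaries in section 2.5. Elementary identities are collected in the appendices.

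## 2. Derivation of the tail formula

Constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $p$, and in section 2.5 also on $\epsilon$. *Exponentially small* means $O(e^{-m/C})$. By (2), such a bound absorbs any fixed power of $n$. Uniform statements are proved along arbitrary sequences of parameters.

We use one fact about polynomials, which follows from the Legendre expansion. If $\deg f<m$ and $z$ lies outside an interval of length $l$ and centre $z_0$, then

$$
|f(z)|^2\le\big(C|z-z_0|/l\big)^{2m}\times\big(\text{mean of }|f|^2\text{ on the interval}\big). \tag{11}
$$

### 2.1. The tilted ensemble

Put $\theta=(y-1)\sqrt{cy}$ and $q=\sqrt{cy/Q}\le1$. In this subsection and the next, $y\ge1$ is arbitrary subject to $\theta\to0$, and $d=d(y)$. Appendix A gives

$$
1-s=\frac{1+O(\theta)}y,\qquad s_y=\frac{1+O(\theta)}{y^2},\qquad d_y=v(1+O(\theta)),\qquad I_y=s\,d_y, \tag{12}
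$$

where the subscript denotes a derivative. Consequently,

$$
d\asymp q^2\sim cy,\qquad \frac ny\sim\frac m{q^2},\qquad ns\lesssim\frac{m\theta}{q^3},\qquad yq\lesssim1,\qquad q\lesssim c^{1/3}. \tag{13}
$$

The *ensemble with weight $w$* on an interval has density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$. The weight $x^{n-m}e^{-nx}$ on $(0,\infty)$ gives the Wishart-Laguerre ensemble, whose expectation we denote by $\mathbb E$. There $r=m^{-1}\sum_ix_i$ is independent of the vector $(x_i/(mr))$. This vector follows (1) after ordering, and $Nr$ is a gamma variable of shape $N$ [1]. We tilt by $e^{s\Lambda}$, where

$$
\Lambda=n\sum_i\big(\varphi(x_i)-d\,x_i\big)=Nr(D-d)+N\varphi(r). \tag{14}
$$

With $u=1+sd$, the new weight is

$$
w(x)=x^{-m}e^{-n[\eta(x)-s\varphi(x)+sd(x-1)]},\qquad -\frac{w'}w=n(u-s\ln x)-\frac{n-m}x .
$$

**Lemma 1.** *There is a constant $K$ with the following property. Suppose that $(y-1)\ln R\le0.91$, where $R=\infty$ is allowed if $y=1$. Consider the ensemble with weight $w$ on any subinterval of $[0,R]$ that contains $[1,1+q]$. Its one-point density is at most $q^{-1}e^{-m|x-1|/(Cq)}$ whenever $|x-1|\ge Kq/2$.*

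*Proof.* We have $\varphi\le\eta$ for $x\le1$, and $\eta\le\varphi\le(1+\ln x)\eta$ for $x\ge1$. Hence $\eta-s\varphi\ge\eta/(20y)$ on $(0,R]$. Put $t=|x-1|/q$. By (13),

$$
w(x)\le x^{-m}\exp\Big(-\frac{m\eta(x)}{Cq^2}+Cm\theta t\Big),\qquad \min_{[1,1+q]}w\ge e^{-Cm}.
$$

For $t\ge1$ we have $\eta(x)/q^2\gtrsim t$. If $x<1$ and $t\ge K/2$, then $q\le2/K$, and the factor $x^{-m}\le e^{m(\eta+1)}$ is absorbed when $K$ is large.

The one-point density equals $w(x)\sup_f f(x)^2/\int f^2w$, the supremum being over polynomials of degree less than $m$. By (11), it is at most $q^{-1}(Ct)^{2m}e^{Cm-mt/C}$. The claim follows for large $K$. ∎

Let $\mathbb E_y$ refer to the ensemble with weight $w$ on $\Omega_y=[\max(0,1-Kq),\,1+Kq]$. Appendix A constructs a probability measure $\mu$ on $\Omega_y$ such that, on its support,

$$
2m\ \mathrm{p.v.}\!\int\frac{\mathrm d\mu(x')}{x-x'}=-\frac{w'(x)}{w(x)},\qquad\text{and}\qquad \int x\,\mathrm d\mu=1,\quad \int\varphi\,\mathrm d\mu=d. \tag{15}
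$$

Its density is $1+O(\theta)$ times the Marchenko-Pastur density of ratio $q^2$, dilated by $Q/P$.

For a smooth function $\xi$ with $\xi(0)=0$, put

$$
\partial_\xi=\sum_i\xi(x_i)\frac{\partial}{\partial x_i},\qquad \Delta_\xi=\sum_{i,j}\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}+\sum_i\xi(x_i)\frac{w'(x_i)}{w(x_i)},
$$

where the diagonal terms are $\xi'(x_i)$. Let $F$ be a Lipschitz function of $x_1,\dots,x_m$, and suppose that $\xi$ and $F$ are bounded by a power of $m$. Integration by parts, with Lemma 1 for the boundary terms, gives

$$
\mathbb E_y[\partial_\xi F+F\Delta_\xi]=O(e^{-m/C}). \tag{16}
$$

By (15), $\Delta_\xi$ vanishes if $\sum_i\delta_{x_i}$ is replaced by $m\mu$. For $\xi=x(x-1)$, the variable $\Delta_\xi$ is a constant plus $\sum_if_0(x_i)$, where

$$
f_0(x)=(m-nsd)(x-1)-n(u-s)(x-1)^2+ns(x-1)\varphi(x). \tag{17}
$$

We consider real test functions $f=f_1+f_2\,x\ln x$, with $f_1,f_2$ polynomials. Put $K_1=2K+10$, and define a contour $\mathcal C$ and a seminorm in two cases.

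* **Case I:** $q\le1/(2K_1)$. Here $\mathcal C$ is the circle $|z-1|=K_1q$, and $\|f\|=\sup_{\mathcal C}|f-f(1)|$.
* **Case II:** $q>1/(2K_1)$, so that $n\asymp m$ and $s=O(\theta)$. Here $\mathcal C$ is the boundary of $\{|z|<K_1,\ \mathrm{Re}\,z>0\}$, and $\|f\|=\sup_{\mathcal C}|f-f(0)|/|z\ln z|$.

In both cases, a fixed test function that vanishes to order $j$ at $1$ has $\|f\|\lesssim q^j$. In particular, $\|f_0\|\lesssim m$.

**Lemma 2.** *Let $\mathcal B[f]=\mathbb E_y\sum_if(x_i)-m\int f\,\mathrm d\mu$. For real $\tau$,*

$$
\mathbb E_y\,e^{\tau(\sum f(x_i)-\mathbb E_y\sum f(x_i))}\le e^{C\tau^2\|f\|^2},\qquad |\mathcal B[f]|\lesssim\frac{\|f\|}m,\qquad |\mathcal B[\varphi]|\lesssim\frac{yq^3}m .
$$

*Proof.* Take any weight on $\Omega_y$, and let $\Pi$ be the orthogonal projection onto polynomials of degree less than $m$. The variance of $\sum_ig(x_i)$ is the squared Hilbert-Schmidt norm of $(1-\Pi)g\Pi$. For $g=1/(z-x)$ this operator has rank one, so the variance is at most $\mathrm{dist}(z,\Omega_y)^{-2}$. Cauchy's formula then gives $\mathrm{Var}\sum_if(x_i)\lesssim\|f\|^2$. This holds for all the weights $we^{\tau f}$. Integrating twice in $\tau$ proves the first bound.

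Next, put

$$
W(z)=\sum_i\frac z{z-x_i},\qquad W_\mu(z)=m\int\frac{z\,\mathrm d\mu(x)}{z-x},\qquad \beta=\mathbb E_yW-W_\mu .
$$

Use (16) with $F=1$ and $\xi=x/(z-x)$, and subtract the identity satisfied by $m\mu$. With the variance bound, this gives, for $z\in\mathcal C\setminus\{0\}$,

$$
\mathcal A\,\beta+nsz\,\mathcal B\Big[\frac{x\ln x}{z-x}\Big]=O(q^{-2}),\qquad \mathcal A=\mathbb E_yW+W_\mu+n-m-nuz. \tag{18}
$$

For $f=\varphi$ in case I and $f=x\ln x$ in case II, the function $\mathcal B[f(x)/(z-x)]$ is the exterior Cauchy integral of $f\beta/z$ over $\mathcal C$. We use the classical fact that the boundary value of the Cauchy integral is a bounded operator on $L^{3/2}$ of a piecewise smooth Jordan curve without cusps [15]. Norms on $\mathcal C$ are taken with normalized arc length.

In case I, write $x\ln x=\varphi+(x-1)$. Then (18) becomes

$$
\big(\mathbb E_yW+W_\mu-m-nsd-n(u-s)(z-1)\big)\beta+nsz\,\mathcal B\Big[\frac{\varphi(x)}{z-x}\Big]=O(q^{-2}).
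$$

We have $n(u-s)\sim m/q^2$ and $|W|,|W_\mu|\le3m/(K_1q)$. Hence the coefficient of $\beta$ has modulus at least $m/q$. Also $ns|\varphi|\lesssim\theta m/q$ on $\mathcal C$. It follows that

$$
\|\beta\|_{3/2}\lesssim\frac1{mq}+\theta\|\beta\|_{3/2}.
$$

In case II, we claim that $|\mathcal A|\gtrsim m|z|^{1/2}$ on $\mathcal C$. On the arc, the term $nuz$ dominates. At $z=\mathrm it$ we have $\mathrm{Re}\,W\ge0$, and therefore

$$
\mathrm{Re}\,\mathcal A\ge n(1-c)+m\int\frac{t^2\,\mathrm d\mu(x)}{t^2+x^2}.
$$

The lower edge of $\mu$ has order $(1-c)^2$. If $|t|$ is at most four times this edge, the first term proves the claim. Otherwise the second does, because $\mu([0,|t|])\gtrsim|t|^{1/2}$ for small $|t|$, and the integral is bounded below for the remaining $t$.

Now multiply (18) by $\ln z/\mathcal A$. The function $|z|^{-1/2}\ln z$ belongs to $L^{3/2}(\mathcal C)$, and $|z|^{1/2}\ln z$ is bounded. Thus

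$$
\|\beta\ln z\|_{3/2}\lesssim\frac1m+\theta\|\beta\ln z\|_{3/2}.
$$

In both cases the last term is absorbed, and Cauchy's formula proves the second bound.

Finally, $\mathcal B[f_0]$ is exponentially small by (16). The second bound and (17) give

$$
n(u-s)\,\big|\mathcal B[(x-1)^2]\big|\lesssim q+\theta\lesssim yq .
$$

Since $\|\varphi-(x-1)^2/2\|\lesssim q^3$, the third bound follows. ∎

### 2.2. Tail without a detached eigenvalue

**Proposition 2.** *Suppose that $\theta\to0$, $R\ge1+2Kq$ and $(y-1)\ln R\le0.9$.*

*(a) $\mathbb P(D\ge d,\ m\lambda_1\le R)\sim y^{-1/2}e^{-NI+\zeta^2/2}\Phi(-\zeta)$.*

*(b) Outside an exponentially small fraction of this event, $\max_i|m\lambda_i-1|\lesssim q$ and $|D-d|\lesssim q^2/\sqrt m$.*

*(c) For $t\ge0$, $\mathbb P(D\ge d+t,\ m\lambda_1\le R)\lesssim e^{-NI-Nst}$.*

*For $y=1$, the bounds in (b) also hold unconditionally outside an exponentially small event, and $(D-c/2)\sqrt{N/v}$ is asymptotically standard Gaussian.*

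*Proof.* **Normalization.** Let $Z(y)=\mathbb E[e^{s\Lambda};\ \text{all }x_i\in\Omega_y]$. By Lemma 1, $Z(1)\to1$, and the motion of the endpoints of $\Omega_y$ contributes an exponentially small term to $(\ln Z)_y$. Up to that term, (12), (15) and Lemma 2 give

$$
(\ln Z)_y=-NI_y+ns_y\,\mathcal B[\varphi]-n(sd)_y\,\mathcal B[x]=-NI_y+O(q).
$$

Since $q$ is nondecreasing in $y$ and $(y-1)q\to0$, we obtain

$$
Z(y)\sim e^{-NI(y)}. \tag{19}
$$

**Gaussian limit under the tilt.** Put $\sigma=y\sqrt{Nv}\asymp my$. For fixed $\tau\ge0$, choose $\tilde y$ so that $\tilde s=s+\tau/\sigma$, where a tilde denotes evaluation at $\tilde y$. Then $\tilde y=y(1+O(1/m))$, and Lemma 1 allows us to replace $\Omega_{\tilde y}$ by $\Omega_y$ in $Z(\tilde y)$. By (19) and (12),

$$
\ln\mathbb E_y\exp\Big(\frac{\tau\Lambda}\sigma-\tilde s(\tilde d-d)N(r-1)\Big)=N\big(\tilde s(\tilde d-d)-\tilde I+I\big)+o(1)=\frac{\tau^2}2+o(1).
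$$

By Lemma 2, $\Lambda/\sigma$ is uniformly sub-Gaussian, and the second term in the exponent is sub-Gaussian on the scale $\tilde syq\to0$. Hence $\mathbb E_ye^{\tau\Lambda/\sigma}\to e^{\tau^2/2}$, and $\Lambda/\sigma$ is asymptotically standard Gaussian. Since $r-1$ has order $q/m$, the variable $N\varphi(r)/\sigma$ tends to zero in probability. Therefore

$$
Y=Nr(D-d)/\sigma
$$

has the same limit.

**Local limit.** Let $\chi=\chi_0(\sqrt m(r-1)/q)$, where $0\le\chi_0\le1$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We claim that

$$
\mathbb E_y[\chi e^{-s\sigma Y};\,Y\ge0]\sim e^{\zeta^2/2}\Phi(-\zeta). \tag{20}
$$

Note that $s\sigma=P\zeta$ and $P\to1$. For bounded $\zeta$, the claim follows from the Gaussian limit. Suppose then that $\zeta\to\infty$, and take $\xi=x(x-1)$. We have

$$
\partial_\xi Y=\frac n\sigma\sum_i\big(\ln(x_i/r)-d\big)x_i(x_i-1).
$$

By Lemma 2, outside an exponentially small event, $\chi=1$, $\partial_\xi\chi=0$ and $\partial_\xi Y=\Theta+O(\sqrt m)$, where

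$$
\Theta=\frac N\sigma\int(\ln x-d)\,x(x-1)\,\mathrm d\mu .
$$

The integral is the covariance of $\ln x$ and $x$ under the probability measure $x\,\mathrm d\mu$. It has order $q^2$, so $\Theta\asymp m$.

Let $g$ be a probability density bounded by a power of $m$, with distribution function $\hat g$. Taking $F=\chi\hat g(Y)$ in (16) gives

$$
\mathbb E_y[\chi g(Y)]=-\mathbb E_y[\chi\hat g(Y)\Delta_\xi/\Theta]+o(1).
$$

Here $\Delta_\xi/\Theta$ is bounded in $L^2$, because $\|f_0\|\lesssim m$. Apply this identity to the exponential density of rate $s\sigma$ and to the uniform density on $[0,\varepsilon]$. By the Gaussian limit, the two variables $\hat g(Y)$ differ in $L^2$ by $O(\sqrt\varepsilon)+o(1)$. For the uniform density, the left side tends to $(\Phi(\varepsilon)-\frac12)/\varepsilon$. Letting $\varepsilon\to0$ shows that, for the exponential density, it tends to $(2\pi)^{-1/2}$. This proves (20).

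**Removal of the trace.** Let $\mathcal E$ be the event in (a). Independence and (14) give

$$
\mathbb P(\mathcal E)\ \mathbb E[\chi e^{sN\varphi(r)}]=\mathbb E[e^{s\Lambda}\chi e^{-s\sigma Y};\,\mathcal E].
$$

On the support of $\chi$, the condition $m\lambda_1\le R$ holds if all $x_i$ lie in $\Omega_y$, and it implies that all $x_i$ are at most $R(1+2q/\sqrt m)$. By Lemma 1, the right side is thus $Z(y)$ times the sum of the left side of (20) and an exponentially small term.

On the same support, $r$ has density $(1+o(1))\sqrt{N/2\pi}\,e^{-N\eta(r)}$, and $\eta(r)-s\varphi(r)\sim(r-1)^2/(2y)$. Since $Nq^2/(my)\to\infty$, we get $\mathbb E[\chi e^{sN\varphi(r)}]\sim\sqrt y$. This proves (a).

The quantity (20) is at least a negative power of $m$. Events that are exponentially small under the tilt therefore contribute an exponentially small fraction of $\mathcal E$, and (b) follows from Lemmas 1 and 2. The assertions for $y=1$ follow from the same lemmas and the Gaussian limit of $Y$.

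For (c), intersect with the independent event $1\le r\le1+q/\sqrt m$, which has probability at least $1/3$. On the intersection $\Lambda\ge Nt$, so Markov's inequality, Lemma 1 and (19) apply. ∎

### 2.3. Exclusion of a second detached eigenvalue

**Lemma 3.** *For large $m$ and every $d<\ln m$,*

$$
\mathbb P\Big(\frac{(m-1)\lambda_2}{1-\lambda_1}>R_-\ \Big|\ D\ge d\Big)\le e^{-m}.
$$

*Proof.* Put $M=m-2$. Write the unordered eigenvalues as $(a,b,x_1,\dots,x_M)/T$, where $\sum_ix_i=M$ and, in this proof only, $T=a+b+M$. Given the $x_i$, the density of $(\ln a,\ln b)$ is proportional to

$$
e^{-(n-1)\Xi}\ b^{m-2}\Big(\frac aT\Big)^m\Big(1-\frac ba\Big)^2\prod_i\Big(1-\frac{x_i}a\Big)^2\Big(1-\frac{x_i}b\Big)^2,\qquad \Xi=m\ln T-\ln(ab). \tag{21}
$$

Let $\mathcal S$ be the set of $(a,b)$ with $D\ge d$, $a\ge b\ge\max_ix_i$ and $b>R_-$. There are fewer than $m^2$ choices of labels. It suffices to show that the mass of $\mathcal S$ under (21) is at most $e^{-2m}$ times that of $\{D\ge d\}$.

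Let $S_0(a,b)$ be the entropy of $(a,b,1,\dots,1)/T$. Then $S=S_0-T^{-1}\sum_ix_i\ln x_i$, and the sum is nonnegative. A move that increases neither $S_0$ nor $T$ therefore preserves the event $D\ge d$.

Start at $(a_0,b_0)\in\mathcal S$, and follow the level curve of $S_0$ as $b$ decreases to $1$. Call the endpoint $(a_1,1)$, and let $T_0,T_1$ be the initial and final values of $T$. Put $U=b\ln(a/b)+M\ln a$ and $g(z)=(z-1)/\ln z=\int_0^1z^t\,\mathrm dt$. Differentiation along the curve gives

$$
0\le\frac{\mathrm d\ln T}{\mathrm db}=\frac{\ln(a/b)}U\le\frac1{b+M},\qquad \frac{\mathrm d\Xi}{\mathrm db}=\frac{M\ln a\,\ln(a/b)}{aU}\big(g(a)-g(a/b)\big)\ge0. \tag{22}
$$

By the first relation, $a/(b+M)$ does not decrease during the motion. Hence $a-b\ge M(b_0-b)/(b_0+M)$, and the curve stays in the region $a\ge b$ until $b=1$.

We next bound the decrease of $\Xi$. Consider the part of the curve where $b-1$ lies between $\frac14(R_--1)$ and $\frac12(R_--1)$. There,

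$$
U\le2M\ln a,\qquad \ln\frac ab\gtrsim1-\frac1b,\qquad g(a)-g(a/b)\gtrsim\Big(1-\frac1b\Big)\frac a{1+\ln a}.
$$

So $\mathrm d\Xi/\mathrm db\gtrsim(1-1/b)^2/(1+\ln b)$, and

$$
(n-1)\big(\Xi(a_0,b_0)-\Xi(a_1,1)\big)\gtrsim\frac{n(R_--1)^3}{R_-^2(1+\ln R_-)}\gtrsim\frac{mL^2}{\ln L}. \tag{23}
$$

For $b_0\ge m^5$ we need more. With $t_0=b_0/T_0\le1/2$ and $t_1=(m-1)/T_1$, we have

$$
t_0\ln(1/t_0)\le S_0\le t_1\ln(em/t_1).
$$

This forces $t_1>t_0/m$, so $T_0/T_1\ge b_0/m^2$. Using $a_0\le T_0$ and $a_1\ge T_1/m$, we find

$$
\Xi(a_0,b_0)-\Xi(a_1,1)\ge(m-1)\ln\frac{b_0}{m^2}-\ln(mb_0)\ge\frac m2\ln b_0. \tag{24}
$$

Let $\Xi_*$ be the infimum of $\Xi(a_1,1)$ over all starting points in $\mathcal S$. On $\mathcal S$, the factors in (21) after $b^{m-2}$ are at most one. Also $(n-1)\,a\,\partial\Xi/\partial a\ge1$ for $a\ge b>R_-$. Integrate first over $\ln a$ and then over $\ln b$. By (23) and (24), the mass of $\mathcal S$ is at most

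$$
\exp\Big(-(n-1)\Xi_*-\frac{mL^2}{C\ln L}\Big).
$$

For a lower bound, choose a starting point with $\Xi(a_1,1)\le\Xi_*+1/N$, and consider the box $[a_1,a_1(1+1/N)]\times[1-1/N,1]$. On it, $S_0\le S_0(a_1,1)$. Since $\mathrm da/\mathrm db\ge-1$ along the curve, we have $a_1\le a_0b_0$. Then (23) gives $\ln(T_0/T_1)\ge1/N$, so $T\le T_0$ on the box. Thus the box lies in $\{D\ge d\}$.

The polynomial $\prod_i(1-x_iz)$ equals one at $z=0$. Apply (11) to it in each of the variables $z=1/a$ and $z=1/b$. This shows that the box has mass at least $\exp(-(n-1)\Xi_*-CmL)$, which completes the proof. ∎

### 2.4. Proof of Proposition 1

We first record some consequences of (5), obtained by treating $\nu\le1$ and $\nu\ge1$ separately. For $1\le y\le y_0$,

$$
\theta\lesssim\frac1L,\qquad q\ll R_--1\ll R_0-1,\qquad d_0\ll\ln R_-,
$$

$$
\frac{mq^2}{(R_0-1)^2}\lesssim m^{3/20},\qquad \frac{mq^3}{(R_0-1)^2}+\frac{mq^3}{(R_0-1)^3}\to0. \tag{25}
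$$

In particular, Proposition 2 applies to both pairs of dimensions, for every $R$ between $R_-$ and $R_0$.

Write the eigenvalues as $(x,x_1,\dots,x_{m-1})/T$, where $x$ is the largest entry and the $x_i$ have mean one. Let $\bar D$ be the deficit of the vector $(x_i/(m-1))$. Then $D\ge d$ is equivalent to $\bar D\ge h(x)$. Changing variables in (1) gives the exact formula

$$
\mathbb P(D\ge d)=\int_1^\infty B(x)\ \bar{\mathbb E}\Big[\prod_i\Big(1-\frac{x_i}x\Big)^2;\ \bar D\ge h(x),\ \max_ix_i\le x\Big]\frac{\mathrm dx}x, \tag{26}
$$

where $\bar{\mathbb E}$ refers to (1) with dimensions $(m-1,n-1)$, and

$$
B(x)=\frac{\Gamma(N)(m-1)^{\bar N}}{\Gamma(\bar N)\Gamma(m)\Gamma(n)}\,\frac{x^{m+n-1}}{T^N}=e^{-\bar Nk(x)+O(mL)},\qquad k(x)=\frac{m\ln(T/m)-\ln x}{m-1}.
$$

The estimate of $B$ follows from Stirling's formula. By Lemma 3, we may impose $\max_ix_i\le R_-$ in any part of (26). We will use the derivatives

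$$
k'(x)=\frac{\eta'(x)}T,\qquad h'(x)=-\frac{\ln x-h(x)}T. \tag{27}
$$

Regard $\bar I$ as a function of the deficit. Extend it by zero below $\bar c/2$ and by its tangent line above $\bar d_0$. The result is convex. Put

$$
J(x)=\bar N\big(k(x)+\bar I(h(x))\big),\qquad d_1=(1-L^{-2})\bar d_0 .
$$

Call $x$ *good* if $x\ge R_0$ and $h(x)<d_1$. Call $x\ge1$ *bad* if $d_1\le h(x)\le\min(\ln x,\ln R_-)$. Larger values of $h(x)$ do not contribute under the restriction, because $\bar D\le\ln\max_ix_i$. By (27), $h$ decreases to the right of any good or bad point.

**Good points.** Factor the product in (26) as

$$
\Big(1-\frac1x\Big)^{2m-2}\prod_i\Big(1-\frac{x_i-1}{x-1}\Big)^2 .
$$

The second product is at most one, by the inequality of arithmetic and geometric means. We have $\sum_i(x_i-1)=0$ and $\sum_i\varphi(x_i)=(m-1)\bar D$. Outside the exceptional set of Proposition 2(b), the estimates (25) show that the logarithm of this product is

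$$
-\frac{2m\max\{h(x),\bar c/2\}}{(x-1)^2}+o(1).
$$

This is $O(m^{3/20})$, so the exceptional set is negligible. By Proposition 2, the restricted integrand of (26) is asymptotic to that of (7), uniformly over good points. With respect to $\mathrm dx/x$, both equal $e^{-J(x)+O(mL)}$.

**Bad points.** We show that for every bad $x$ there is a good $x'$ with

$$
J(x')\le J(x)-m^{3/2}. \tag{28}
$$

Let $s_1$ be the slope of $\bar I$ at $(1-3L^{-2})\bar d_0$. By (5) and (12),

$$
\frac{1-s_1}{s_1}\sim\frac{\ln R_0}{0.9},\qquad s_1\ge\frac{1.2}L .
$$

Suppose first that $x\ge m$. Since $h\le\ln R_-=o(L)$, (27) gives $J'\le\bar Ns_1h'/10$ for as long as $h\ge(1-3L^{-2})\bar d_0$. Moving to the end of this range lowers $J$ by at least $m^2/(CL^3)$, which proves (28).

Suppose now that $x<m$. Put

$$
R_+=1+m^{-1/40}(\nu^{1/3}+\nu),\qquad R=\max\big(R_+,\,1+L\sqrt{h(x)}\big),
$$

and define $x'\ge R$ by $\varphi(x')=\varphi(x)+\varphi(R)$. On $z\ge1$, both $z-1$ and $\eta(z)$ are concave functions of $\varphi(z)$. Hence $x'-x\le R-1$ and $\eta(x')-\eta(x)\le\eta(R)$. By (27),

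$$
h(x)-h(x')\le\frac{\varphi(R)}m\le\frac{\varphi(R_+)+L^2h(x)}m .
$$

Moreover $\varphi(R_+)/m\lesssim m^{-1/40}L\,\bar d_0$. Thus the slope of $\bar I$ is at least $s_1$ during the move. Integrating (27) gives

$$
J(x')-J(x)\le\frac{\bar N}{m-1+x}\Big[(1-s_1)\eta(R)-s_1\omega(R)+s_1(R-1)\Big(\frac{\varphi(R)}m+h(x)\Big)\Big]. \tag{29}
$$

The ratio $\omega(z)/\eta(z)$ is increasing, is at least a constant times $\ln z$, and is asymptotic to $\ln z$ at infinity. If $R_+$ stays bounded, then $\ln R_0=o(\ln R_+)$. If $R_+\to\infty$, then $\ln R_0\le(\frac34+o(1))\ln R_+$. In either case $\omega(R)\ge1.2\,\eta(R)\ln R_0$. So the first two terms in the bracket sum to at most $-s_1\omega(R)/15$.

The last term in the bracket is $o(s_1\omega(R))$. If $R\le2$, this follows from $\omega(R)\asymp(R-1)^3$ and $h(x)\le(R-1)^2/L^2$. If $R>2$, it follows from $\omega(R)\asymp R\ln R$, $R=o(m)$ and $h(x)\le\ln R_-=o(\ln R)$. For the last relation, note that $\ln R_-\to0$ when $c\le m^{-1/2}$, while $\ln R\gtrsim L$ otherwise.

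The move therefore lowers $J$ by at least $n\omega(R_+)/(CL)\ge m^{3/2}$. After finitely many such moves, the point is good or is at least $m$. This proves (28).

By Proposition 2(c) and (6), both integrands are at most $e^{-J+O(mL)}$ at bad points. The interval $[1,m]$ has length $L$ in $\ln x$, and $xJ'(x)\le-1$ at bad points beyond $m$. On the other hand, a good point $x'$ contributes at least $e^{-J(x')-O(mL)}$ through the interval $[x',x'(1+1/N)]$. By (28), bad points contribute $o(H)$ to both (7) and (26).

**Completion of the proof.** We have shown that the restricted contribution of $x>R_0$ to (26) is $(1+o(1))H(d)$. If $d\le d_0$, the region $x\le R_0$ contributes $(1+o(1))G(d)$, by Proposition 2(a) with $R=mR_0/(m-1+R_0)$.

If $d>d_0$ and $x\le R_0$, then

$$
h(x)\ge d_0-\frac{\varphi(R_0)}{m-1}\ge d_1,
$$

because $\bar d_0=d_0(1+O(1/m))$ by appendix A. This region is then negligible, and $G(d)=0$. This proves (8). Statements (i) and (ii) follow from Proposition 2(b) and Lemma 3. ∎

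### 2.5. Location of the transition

*Proof of Corollary 1.* The function minimized in (9) is at least $(1+\eta/\omega)(1+\omega/\nu)$. This bound and the choice $x=\nu/\ln^3\nu$ give $y_*-1\sim1/\ln\nu$ as $\nu\to\infty$. For bounded $\nu$, we have $y_*-1\asymp\nu^{-1/3}$, and any minimizer $x_*$ satisfies $x_*-1\asymp\nu^{1/3}$. As $\nu\to0$, the substitution $t=(x-1)^3/(3\nu)$ gives

$$
\nu^{1/3}y_*\to\min_{t>0}\frac{(3t)^{2/3}}{1-e^{-t}}=3.25\ldots
$$

These facts prove (10). They also show that $y_*<y_0$ for large $m$, so for (i) and (ii) we may assume $d\le d_0$. Section 2.4 and appendix A then give

$$
\ln H=-\min_{x\ge R_0}J(x)+O(mL),\qquad \ln G=-J(1)+O(mL).
$$

It suffices to show that $\min_{x\ge R_0}J(x)-J(1)$ exceeds $m^{3/2}$ in case (i) and is below $-m^{3/2}$ in case (ii).

Write $f_m(x)=f(x)-mf(T/m)$, and let $\langle s\rangle$ be the mean slope of $\bar I$ between $h(x)$ and $h(1)$. From the definitions,

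$$
J(x)-J(1)=(n-1)\Big[\eta_m(x)-\langle s\rangle\big(\varphi_m(x)-(x-1)d\big)\Big]. \tag{30}
$$

*First suppose that $\ell=\ln\nu\to\infty$.* In case (i), the slope at $h(1)$ is at most $(1-\epsilon/2)/\ell$. For $R_0\le x\le\nu/\ell$, we have $\eta_m\sim\eta$ and $\varphi_m\le\ell\eta$. So (30) is at least $n\eta(R_0)/C\gg m^{3/2}$. For larger $x$, we have $J(x)\ge\bar Nk(x)\gtrsim m^2/\ell$, while $J(1)\lesssim m^2/\ell^2$.

In case (ii), take $x=\nu/\ell^4$. Then $\eta_m\le x$ and $\varphi_m-(x-1)d\sim x\ell$. Also $h(1)-h(x)=O(c/\ell^3)$, so $\langle s\rangle\ge(1+\epsilon/2)/\ell$. Hence (30) is at most $-m^2/(C\ell^4)$.

*Now suppose that $\nu$ is bounded.* Then $c\to0$. For bounded $x\ge R_0$, we have $(x-1)d=o(\omega(x))$, and (30) equals

$$
n\big[(1+o(1))(1-\langle s\rangle)\varphi(x)-(1+o(1))\omega(x)\big].
$$

By (12), one minus the slope at a deficit $h\in[\bar c/2,h(1)]$ is asymptotic to $c/(2h)$. While $h(x)\ge\bar c/2$, we therefore have

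$$
(1-\langle s\rangle)\varphi(x)\sim-\frac\nu2\ln(1-t),\qquad t=1-\frac{h(x)}{h(1)}\sim\frac{2\varphi(x)}{\nu y}. \tag{31}
$$

The first relation remains an upper bound when $0<h(x)<\bar c/2$.

In case (i), $y\le y_*/(1+\epsilon')$ for some fixed $\epsilon'\in(0,1)$. By (9), (31) and convexity of $-\ln(1-t)$, we get $(1-\langle s\rangle)\varphi\ge(1+\epsilon'/2)\omega$ while $h(x)\ge\bar c/2$. The same inequality always holds at $x=R_0$, since $1-\langle s\rangle\gtrsim1/y_*\gg R_0-1$. Once $h(x)<\bar c/2$, the function $J$ increases. So the minimum of (30) is at least $n\omega(R_0)/C\gg m^{3/2}$.

In case (ii), evaluate (31) at $x_*$. This gives $(1-\langle s\rangle)\varphi\le(1-\epsilon')\omega$ for some fixed $\epsilon'>0$. Then (30) is at most $-n\omega(x_*)/C$, which has order $-m^2$.

For (iii), note that $d_0=c/2+o(1)$, so $G(d)=0$. By section 2.4, $-\ln H$ is the minimum of $J$ over good points, up to $O(mL)$. With $t=x/T$,

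$$
k(x)=-\ln(1-t)+O(L/m),\qquad d=t\ln(mt)+(1-t)\big(\ln(1-t)+h(x)\big)+O(1/m).
$$

Every good point thus has $t\ge(d-c/2-o(1))/L$. The point where $h=\bar c/2$ has $t\sim(d-c/2)/L$ and $J=\bar Nk$. This proves (iii). ∎

*Proof of Corollary 2.* Here $y-1=O(z/m)=o(1/L)$, so Corollary 1(i) applies. For bounded $z$, use the last assertion of Proposition 2.

Put $\hat z=(d-c/2)\sqrt{N/v}$ and $k_j=N(Nv)^{-j/2}\,\partial_s^{\,j-1}d\,|_{s=0}$. The function $d/c$ is analytic near $s=0$, uniformly in $c$. Inverting its series and using $I_y=s\,d_y$ gives

$$
NI=\frac{\hat z^2}2-\frac{k_3}6\hat z^3-\frac{k_4-3k_3^2}{24}\hat z^4+O\Big(\frac{\hat z^5}{m^3}\Big).
$$

By appendix B, $\hat z=z+O(1/m)$, $k_3=-\gamma_1+O(m^{-2})$ and $k_4=\gamma_2+O(m^{-3})$. Since $\zeta\sim\hat z$ and $y\to1$, substitution in (6) proves the claim. ∎

## 3. Conclusion

We have found the lower tail of von Neumann entropy over the Hilbert-Schmidt ensemble with vanishing relative error, for all polynomially related dimensions. The resummed cumulants describe the tail up to a threshold determined by $m^2/n$. Beyond it, one eigenvalue jumps away from the others and the integral (7) takes over. We have not given a rate of convergence in (8). The far upper tail, the case of fixed $m$, and dimensions $n$ that grow faster than every power of $m$ are not covered.

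## Appendix A. The parametrization and the measure $\mu$

Differentiating (3) and (4) gives $I_y=s\,d_y$ and

$$
\frac{d_y}c=\frac1Q-\frac1{2P}-\frac{cy(2-y)(3-2y)}{4P^2},\qquad y^2s_y=P+\frac c2y(y-1)(3-2y).
$$

Also $y(1-s)=1-\frac c2(y-1)^2(2-y)$. For small $\theta$ we have $cy^2(y-1)=O(\theta)$, and (12) follows.

These expressions are rational in the bounded quantities $c,cy,cy^2,cy^3$, with denominators close to one. At fixed $y$, it follows that $c\,\partial_cd=O(cy)$. Likewise, $d-I=c/2+\int_1^y(1-s)d_y\,\mathrm dy$ and $c\,\partial_c(d-I)$ are both $O(cL)$. Hence $\bar d_0=d_0(1+O(1/m))$. Moreover, relative changes of size $O(1/m)$ in $N$, $c$ and $d$ change $N(d-I)$ by $O(mL)$. Since $h(1)=md/(m-1)$ and $\bar Nh(1)=Nd+O(m)$, we obtain $J(1)=NI+O(mL)$ for $c/2\le d\le d_0$.

To construct $\mu$, put $A=Q/P$, so that $1/A=1-q^2(y-1)/2$. Write $z=A(1+qt)(1+q/t)$ with $|t|>1$, and define

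$$
\mathcal W(z)=\frac1{Aq^2}\Big[\frac{yq}{t+q}-(y-1)\ln\Big(1+\frac qt\Big)\Big].
$$

This function is analytic outside $[A(1-q)^2,A(1+q)^2]$, has at most an inverse square root singularity at an endpoint, and equals $z^{-1}+z^{-2}+O(z^{-3})$ at infinity. It is therefore the Stieltjes transform of a signed measure $\mu$ with mass one and mean one.

At $t=e^{\mathrm i\phi}$, $0<\phi<\pi$, the density of $\mu$ is

$$
\frac{a_1+(y-1)(a_1-a_2)}{\pi Aq^2},\qquad a_1=\frac{q\sin\phi}{|1+qt|^2},\qquad a_2=\arcsin\frac{q\sin\phi}{|1+qt|}.
$$

The term $a_1$ gives the dilated Marchenko-Pastur density, and $|a_1-a_2|\lesssim qa_1$. This proves positivity and the comparison stated after (15).

The sum of the two boundary values of $\mathcal W$ is

$$
\frac1{Aq^2}\Big[y-\frac{yA(1-q^2)}x-(y-1)\ln\frac xA\Big]=\frac1c\Big[u-\frac{1-c}x-s\ln x\Big],
$$

because $u=1+sd=P+s\ln A$. This is the first identity in (15). Multiplying it by $x$ and integrating against $\mu$ gives $s\int x\ln x\,\mathrm d\mu=u-1=sd$. The last identity in (15) follows for $s>0$, and by continuity for $s=0$.

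## Appendix B. Comparison with the exact cumulants

Eliminating $y$ from (3) gives

$$
d=\frac c2+vs+\frac{c(4-5c+2c^2)}8s^2+\frac{c(24-48c+44c^2-15c^3)}{48}s^3+O(cs^4).
$$

The exact cumulants $\kappa_1,\dots,\kappa_4$ of $S$ are listed in table 1 of [6]. Expanding the polygamma functions there gives, uniformly in $n\ge m$,

$$
\ln m-\kappa_1=\frac c2+O(N^{-1}),\qquad N^2\kappa_2=Nv+O(1),
$$

$$
-N^3\kappa_3=\frac{m^2}4(4-5c+2c^2)+O(m),\qquad N^4\kappa_4=\frac{m^2}8(24-48c+44c^2-15c^3)+O(m).
$$

For $j=2,3,4$, the leading term of $(-N)^j\kappa_j$ is thus $N\,\partial_s^{\,j-1}d\,|_{s=0}$, as used in Corollary 2.

## References

[1] Page D N 1993 Average entropy of a subsystem *Phys. Rev. Lett.* **71** 1291

[2] Foong S K and Kanno S 1994 Proof of Page's conjecture on the average entropy of a subsystem *Phys. Rev. Lett.* **72** 1148

[3] Vivo P, Pato M P and Oshanin G 2016 Random pure states: quantifying bipartite entanglement beyond the linear statistics *Phys. Rev. E* **93** 052106

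[4] Wei L 2017 Proof of Vivo-Pato-Oshanin's conjecture on the fluctuation of von Neumann entropy *Phys. Rev. E* **96** 022106

[5] Wei L 2020 Skewness of von Neumann entanglement entropy *J. Phys. A* **53** 075302

[6] Huang Y, Wei L and Collaku B 2021 Kurtosis of von Neumann entanglement entropy, arXiv:2107.10978

[7] Huang Y and Wei L 2025 Cumulant structures of entanglement entropy, arXiv:2502.05371

[8] Hayden P, Leung D W and Winter A 2006 Aspects of generic entanglement *Commun. Math. Phys.* **265** 95

[9] Nadal C, Majumdar S N and Vergassola M 2011 Statistical distribution of quantum entanglement for a random bipartite state *J. Stat. Phys.* **142** 403

[10] Facchi P, Florio G, Parisi G, Pascazio S and Yuasa K 2013 Entropy-driven phase transitions of entanglement, arXiv:1302.3383

[11] Nagaev A V 1969 Integral limit theorems taking large deviations into account when Cramér's condition does not hold *Theory Probab. Appl.* **14** 51

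[12] Bahadur R R and Ranga Rao R 1960 On deviations of the sample mean *Ann. Math. Statist.* **31** 1015

[13] Johansson K 1998 On fluctuations of eigenvalues of random Hermitian matrices *Duke Math. J.* **91** 151

[14] Breuer J and Duits M 2014 Universality of mesoscopic fluctuations for orthogonal polynomial ensembles, arXiv:1411.5205

[15] Böttcher A and Karlovich Yu I 1997 *Carleson Curves, Muckenhoupt Weights, and Toeplitz Operators* (Basel: Birkhäuser)
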